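# On the hardness of rounding optimal solutions of completely positive programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Burer represented binary and continuous quadratic programs as completely positive programs, whose optimal solutions project into the convex hull of the original optimal solutions. We ask how much such a solution helps in finding a good feasible point. Suppose a polynomial-time algorithm is given the exact barycenter of the lifted optimal solutions, which lies in the relative interior of the optimal face. Unless P = NP, it cannot always find a feasible point of a 0-1 program. Nor can it guarantee the ratio $2/\pi+\varepsilon$ for maximizing a positive semidefinite form over $[-1,1]^n$, or $n^{\varepsilon-1}$ for the maximum stable set problem. Both bounds are sharp, since $2/\pi$ and $n^{-1}$ are attainable without the barycenter. All three results persist when moments of any fixed degree are supplied. The first two hold even when the barycenter is the only optimal solution that respects the symmetries of the instance.

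**Mathematics Subject Classification** 90C20 · 90C25 · 90C26 · 68Q17

## 1 Introduction

Completely positive programming gives exact convex models of many NP-hard problems. After the work of Bomze et al. [3] on standard quadratic programs and of de Klerk and Pasechnik [6] on stable sets, Burer [5] obtained such a model for linearly constrained quadratic programs in binary and continuous variables. His Theorem 2.6 has two parts. The two problems have the same optimal value, and every optimal solution of the convex problem projects into the convex hull of the optimal solutions of the original one.

The second part stops short of producing an optimal solution, but there are reasons to hope for more. For a bounded problem, an optimal matrix lists the first and second moments of a true probability distribution on optimal solutions. Semidefinite rounding methods work with matrices that only resemble such moments. One might expect the true moments to permit exact recovery, or at least better rounding.

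How far, then, can the second part of Burer's theorem be improved? In Sect. 2, we construct 0-1 programs whose feasible points are NP-hard to find, although a canonical optimal matrix can be written down in polynomial time. In Sect. 3, we prove our main results: for two basic problem classes, this matrix does not improve the known approximation thresholds. Sect. 4 describes earlier work and the ideas borrowed from it, Sect. 5 draws consequences for solvers, and Sect. 6 lists some open questions.

### 1.1 Definitions and notation

We write $\mathcal C_q^*$ for the cone of $q\times q$ completely positive matrices, $A\bullet B$ for the trace inner product, and $e$ for the all-ones vector. Also, $[n]:=\{1,\dots,n\}$ and $Y(x):=(1;x)(1;x)^T$. The symmetric group $S_3$ has three conjugacy classes: the identity, the three transpositions, and the two 3-cycles. Each class is closed under inversion.

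Our reductions start from the following form of the PCP theorem [10, 24]. There is a constant $\gamma>0$ for which it is NP-hard to distinguish, among 5-regular graphs $G$, between

- the *colorable case*, in which $G$ has a proper 3-coloring, and
- the *far case*, in which every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic.

The hardness theorems are stated for deterministic algorithms. The same proofs cover randomized algorithms if $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## 2 The recovery problem and its hardness

Consider

$$\min\{x^TQx+2c^Tx:\ a_i^Tx=b_i\ (i\in[m]),\ x\ge0,\ x_j\in\{0,1\}\ (j\in B)\}.\tag{P}$$

All our instances are bounded and satisfy Burer's key assumption, namely that the linear constraints imply $x_j\le1$ for $j\in B$. The completely positive representation is

$$\begin{aligned}\min\quad&Q\bullet X+2c^Tx\\ \text{s.t.}\quad&a_i^Tx=b_i,\quad a_i^TXa_i=b_i^2\quad(i\in[m])\\&x_j=X_{jj}\quad(j\in B)\\&\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\in\mathcal C^*_{1+n}.\end{aligned}\tag{C}$$

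Let $\mathrm{Opt}(P)$ be the set of optimal solutions of (P). By [5, Corollary 2.5], the optimal face of (C) is

$$\mathrm{Conv}\{Y(x):x\in\mathrm{Opt}(P)\}.\tag{1}$$

Suppose $\mathrm{Opt}(P)$ is finite and nonempty. The *$t$-moments* of (P) are the averages over $\mathrm{Opt}(P)$ of all monomials of degree at most $t$. The 2-moments form the *barycenter*

$$Y^*:=\frac1{|\mathrm{Opt}(P)|}\sum_{x\in\mathrm{Opt}(P)}Y(x),$$

which lies in the relative interior of (1).

A *symmetry* of (P) is a permutation of the variables that preserves the feasible set and the objective. Every symmetry fixes $Y^*$. We say that $Y^*$ is *forced by symmetry* if no other optimal solution of (C) is fixed by all symmetries. By (1), this happens whenever some group of symmetries gives the same average of $Y(x)$ on each of its orbits in $\mathrm{Opt}(P)$.

We study algorithms that receive an instance together with its $t$-moments. Nothing is required of them when the supplied numbers are wrong. Each of our reductions computes from $G$ an instance and a table of numbers, and the table is correct whenever $G$ is 3-colorable. Running the algorithm for its allotted time and checking its output will then distinguish the two cases.

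The table comes from a constraint system in which all solutions look alike locally. Fix $t\ge2$, put $p:=20t$, and let $G=(V,E)$ have no isolated vertices. Build a new graph as follows.

1. Take one cycle $L_v$ of length $4p$ for each $v\in V$. These cycles share a root and are otherwise disjoint. Their union is the *frame*.
2. For each $v\in V$, take a $p\times p$ grid of unit squares and glue its boundary along $L_v$.
3. For each $vw\in E$, take a $2p\times2p$ grid and glue its boundary along the closed walk $L_vL_w$.

Each gluing starts with a corner at the root. We call the vertices of the new graph *sites*, its edges *links*, and the unit squares *cells*. In each grid, *mark* one cell that touches the center.

A *labeling* $s$ assigns an element $s(a,b)\in S_3$ to each oriented link, with $s(b,a)=s(a,b)^{-1}$. A cell is *satisfied* if the product of the labels around it is

- the identity, for an unmarked cell;
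- a transposition, for the marked cell of a vertex grid;
- a 3-cycle, for the marked cell of an edge grid.

A *solution* is a labeling that satisfies every cell. Each map $h$ from sites to $S_3$ defines a *gauge transformation*

$$(h\cdot s)(a,b):=h(a)\,s(a,b)\,h(b)^{-1}.$$

It conjugates the product along each closed walk, so it preserves the set of satisfied cells.

**Proposition 2.1** *The system has at most $6p^2|E|$ cells and the following properties.*

*(i) It has a solution if and only if $G$ is 3-colorable.*

*(ii) In the far case, every labeling violates at least a fraction $\gamma/(30p^2)$ of the cells.*

*(iii) For each set $R$ of at most $t$ cells, one can compute from $G$ in polynomial time a distribution $\mu_R$ with the following property. For every solution $s$ and uniformly random $h$, the restriction of $h\cdot s$ to the links of $R$ has distribution $\mu_R$.*

The count follows from $|V|\le2|E|$. For the rest, we first examine a single grid before gluing. Choose an element $\tau$ of the class required at its marked cell. The *standard labeling* puts $\tau$ on the horizontal links met by the upward ray from the middle of the marked cell, oriented from left to right. It puts the identity on all other links, and it satisfies every cell.

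**Lemma 2.2** *Consider a rectangular grid and a labeling that satisfies its unmarked cells.*

*(i) If there is no marked cell, the product along a walk depends only on its endpoints.*

*(ii) Suppose there is exactly one marked cell, not touching the boundary. Then the products around the boundary and around that cell are conjugate. If that cell is also satisfied, the labeling is gauge equivalent to the standard one.*

*Proof* On a connected graph, a gauge transformation can put the identity on every link of a spanning tree. Hence a labeling is determined up to gauge by the conjugacy class of the homomorphism it induces from the fundamental group to $S_3$. Here that homomorphism factors through the fundamental group of the surface obtained by filling in the unmarked cells.

In (i), the surface is a disk. In (ii), it is an annulus. Its fundamental group is generated by a loop around the marked cell, and this loop is freely homotopic to the boundary. □

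Given a labeling, let $\tau_v$ be the product along $L_v$. Suppose all cells in the grids of $v$, $w$ and $vw$ are satisfied. By the lemma, $\tau_v$ and $\tau_w$ are transpositions whose product is a 3-cycle, so $\tau_v\ne\tau_w$.

Color $v$ by $\tau_v$ when this is a transposition, and arbitrarily otherwise. Each monochromatic edge can then be charged to a violated cell. In a 5-regular graph, no cell is charged more than five times. This proves item (ii) and one direction of item (i).

Conversely, identify the three colors with the transpositions. Given a proper coloring, label each $L_v$ so that its product is the color of $v$. The product around the boundary of each grid then lies in the required class. On the unglued boundary cycle, the labeling is therefore a gauge image of the standard labeling. Applying that gauge transformation to the whole standard labeling extends it across the grid. This gives a solution.

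For item (iii), consider a connected component of the graph formed by the at most $4t$ links of $R$. If it avoids the frame, it lies in the rectangle spanned by the interior sites of one grid. By Lemma 2.2(ii), every solution is gauge equivalent there to the standard labeling.

Suppose instead that the component meets the frame. Root a spanning tree of the component at a frame site. Its fundamental group is then generated by closed walks of length at most $8t$. Each such walk consists of frame links and excursions into grids.

View an excursion in its unglued grid. Since $8t<p$, its endpoints lie on the same side or on adjacent sides. The smallest rectangle containing the excursion therefore contains a boundary path between its endpoints, and this path is no longer than the excursion. The rectangle touches the boundary and has sides of length at most $8t<p/2-1$, so it misses the marked cell. By Lemma 2.2(i), replacing the excursion by the boundary path does not change the product.

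After all replacements, we have a closed walk in the frame that is shorter than the girth $4p$ of the frame. Its product is the identity. Thus every solution is gauge equivalent to the identity labeling on this component.

Different components share no sites, so their gauge transformations can be chosen independently. The restrictions of all solutions to $R$ consequently lie in one orbit, of which we know a member. Take $\mu_R$ uniform on that orbit. It can be computed by enumerating at most $6^{4t}$ transformations. This proves Proposition 2.1.

The set of solutions is a union of gauge orbits. Hence $\mu_R$ is also the distribution of the restriction of a *uniformly random solution*. This gives our first theorem.

**Theorem 2.3** *Fix $t\ge2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a feasible point of every feasible 0-1 instance of (P) from the instance and its $t$-moments. This holds even if the objective is zero, all data lie in $\{0,\pm1\}$, and $Y^*$ is forced by symmetry.*

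*Proof* For each cell, introduce one binary variable for every labeling of its four links that satisfies it, and require these variables to sum to 1. For any two cells sharing a link and each $\tau\in S_3$, equate the two sums of variables that put $\tau$ on that link.

The feasible points correspond bijectively to the solutions. A monomial of degree at most $t$ involves at most $t$ cells, so its average can be computed from some $\mu_R$. Gauge transformations act as symmetries, and Proposition 2.1(iii) shows that all orbits have the same average of $Y(x)$. By Proposition 2.1(i), the proposed algorithm would decide 3-colorability. □

## 3 Two sharp bounds on rounding

We turn to problems where feasible points are easy to find and the issue is their quality. We must amplify the gap in Proposition 2.1 while keeping an exact description of all optimal solutions.

### 3.1 Repeating the system

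Take $N$ disjoint copies of the system, each with its own gauge transformations. A *window* $W$ consists of one cell from each copy. Let $\Sigma_W$ be the set of labelings of its links that satisfy its cells.

Fix $u\le N$, and draw a pair $(W,U)$ as follows. Choose $W$ uniformly, and choose $u$ of the $N$ copies uniformly. The set $U$ contains one random link of the cell of $W$ in each chosen copy, and all four links in each other copy. Restriction $\sigma\mapsto\sigma|_U$ is at most $d$-to-one on $\Sigma_W$, where $d:=6^{3u}$.

Both $u$ and $N$ will be constants. There are thus polynomially many windows, and each $\Sigma_W$ has bounded size.

**Lemma 3.1** *(i) For distinct $\sigma,\sigma'\in\Sigma_W$, we have $\Pr[\sigma|_U=\sigma'|_U\mid W]\le u/N$.*

*(ii) There is $\theta<1$, depending only on $t$, such that the following holds in the far case. Assign to every window $W$ a distribution on $\Sigma_W$. Draw $U$, draw $W$ and $W'$ independently given $U$, and draw $\sigma$ and $\sigma'$ independently from their assigned distributions. Then $\Pr[\sigma|_U=\sigma'|_U]\le\theta^u$.*

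*Proof* Two distinct labelings differ in some copy. Their restrictions can agree only if that copy is chosen, which proves (i).

For (ii), consider the following game. One player receives a random cell and returns a satisfying labeling of it. The other receives a random link of that cell and returns a label. They win if their answers agree. By Proposition 2.1(ii), they win with probability at most $1-\gamma/(120p^2)$.

Raz's parallel repetition theorem [25] bounds the probability of winning $u$ independent simultaneous plays by $\theta^u$. Here $\theta<1$ depends only on the preceding bound and the number of possible answers. Conditional on the chosen copies and on the cells in the other copies, the experiment in (ii) gives a randomized strategy for this repeated game: the second player samples $W'$ and $\sigma'$ privately. □

### 3.2 Convex maximization over the box

For positive semidefinite $Q$, consider

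$$\max\{x^TQx:\ x\in[-1,1]^n\}.\tag{2}$$

We put this in the form (P) by writing $x=y-z$, with $y+z=e$ and $y,z\ge0$. Nesterov's semidefinite rounding [23] attains, in expectation, $2/\pi$ times the optimal value.

**Theorem 3.2** *Fix $t\ge2$ and $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given a rational instance of (2) with finitely many optimal solutions and its $t$-moments, always finds a point of value at least $2/\pi+\varepsilon$ times the optimum. This holds even if $Y^*$ is forced by symmetry.*

We may assume $\varepsilon<1$. Introduce a variable $x_W(g)$ for every window $W$ and every function $g:\Sigma_W\to\{\pm1\}$. Use the inner product

$$\langle x,x'\rangle:=\mathbb E_W\mathbb E_g\,[x_W(g)x'_W(g)].$$

Let $\mathcal V$ be the subspace of vectors of the form

$$x_W(g)=\sum_{\sigma\in\Sigma_W}a_W(\sigma)g(\sigma)$$

whose coefficients satisfy

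$$\sum_{\sigma\in\Sigma_W:\ \sigma|_U=\omega}a_W(\sigma)=\sum_{\sigma\in\Sigma_{W'}:\ \sigma|_U=\omega}a_{W'}(\sigma).\tag{3}$$

Here $W,W'$ range over all windows, $U$ over all sets of links common to both (including the empty set), and $\omega$ over all labelings of $U$.

Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and define $Q$ by $x^TQx=\|\Pi x\|^2$. This matrix is rational, positive semidefinite, and computable in polynomial time. For a solution $s$ of the $N$ copies, put $x^s_W(g):=g(s|_W)$.

**Lemma 3.3** *In the colorable case, the optimal value of (2) is 1, and the optimal solutions are exactly the vectors $\pm x^s$. These vectors are all distinct.*

*Proof* On the box, $\|\Pi x\|^2\le\|x\|^2\le1$. Equality holds throughout precisely for the $\pm1$ vectors in $\mathcal V$, which include all $\pm x^s$.

Conversely, a $\pm1$ vector in $\mathcal V$ has $\|a_W\|_1=\|a_W\|_2=1$ for every $W$. So $a_W$ has a single nonzero entry, equal to $\pm1$, at some labeling $\sigma_W$. Equation (3) with $U=\emptyset$ shows that all these signs agree. With $U$ a single link, it shows that the $\sigma_W$ are restrictions of one solution. The vector determines both the sign and the solution. □

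A monomial of degree at most $t$ involves at most $t$ cells from each copy. Under the uniform distribution on optimal solutions, the sign and the solutions of the different copies are independent. Proposition 2.1(iii) therefore gives all $t$-moments in polynomial time.

A gauge transformation permutes each $\Sigma_W$ and commutes with restriction. It therefore permutes the variables while preserving the inner product and $\mathcal V$. The map $x\mapsto-x$ is also a symmetry, since it exchanges $y$ and $z$. By Proposition 2.1(iii), all optimal orbits of the resulting group have the same 2-moments. Hence $Y^*$ is forced by symmetry.

It remains to bound the optimal value in the far case.

**Lemma 3.4** *For every $\eta\in(0,1)$, there are constants $u$ and $N$ such that the optimal value in the far case is at most $(\sqrt{2/\pi}+\eta)^2$.*

*Proof* The mean central limit theorem [12] concerns a sum of independent centered variables with total variance 1. It bounds the $L^1$ Wasserstein distance of the sum from a standard normal by the sum of the absolute third moments. For independent uniform signs, this gives

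$$\mathbb E_g\Big|\sum_\sigma a(\sigma)g(\sigma)\Big|\le\sqrt{2/\pi}\,\|a\|_2+\|a\|_\infty.$$

Take $x$ in the box with $\Pi x\ne0$, and let $a_W$ be the coefficients of the unit vector $x':=\Pi x/\|\Pi x\|$. Then $\mathbb E_W\|a_W\|_2^2=1$, and

$$\|\Pi x\|=\langle x,x'\rangle\le\mathbb E_W\mathbb E_g|x'_W(g)|\le\sqrt{2/\pi}+\mathbb E_W\|a_W\|_\infty.$$

Suppose, for a contradiction, that the last expectation exceeds $\eta$.

Call $W$ *good* if $\|a_W\|_\infty\ge\eta/2$ and $\|a_W\|_2\le4/\eta$. Windows failing the first condition contribute at most $\eta/2$ to the expectation. Those failing the second contribute at most $\eta/4$. Good windows thus have probability at least $\eta^2/16$.

For a good window, define

$$\Lambda_W:=\{\sigma:|a_W(\sigma)|\ge\eta/(8d)\},\qquad T_W:=\{\sigma:|a_W(\sigma)|\ge\eta/4\}.$$

We have $|\Lambda_W|\le1024d^2/\eta^4$ and $1\le|T_W|\le256/\eta^4$.

Call $(W,U)$ *good* if $W$ is good and restriction to $U$ is injective on $\Lambda_W$. By Lemma 3.1(i), good pairs have probability at least $\eta^2/32$ once $N$ is large in terms of $u$ and $\eta$. By Jensen's inequality, $(W,U)$ and $(W',U)$ are then both good with probability at least $(\eta^2/32)^2$.

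When both are good, choose $\sigma$ with $|a_W(\sigma)|\ge\eta/2$, and apply (3) with $\omega=\sigma|_U$. The other terms on the left have total absolute value at most $\eta/8$. Both sides therefore have absolute value at least $3\eta/8$. On the right, at most one term comes from $\Lambda_{W'}$, and the others again total at most $\eta/8$. So some $\sigma'\in T_{W'}$ has $\sigma'|_U=\sigma|_U$.

Assign to each good window the uniform distribution on $T_W$, and assign the others arbitrary distributions. Lemma 3.1(ii) now gives

$$\theta^u\ge(\eta^2/32)^2(\eta^4/256)^2.$$

This is false if we first choose $u$ large enough, and then $N$. □

With $\eta=\varepsilon/4$, every point in the far case has value less than $2/\pi+\varepsilon$. In the colorable case, the proposed algorithm would reach this value. This proves Theorem 3.2. The proof also applies with $\{\pm1\}^n$ in place of the box.

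### 3.3 The maximum stable set problem

Let $H$ be a graph with $n$ vertices and stability number $\alpha(H)$. Its $t$-moments are the probabilities that any given set of at most $t$ vertices lies in a uniformly random maximum stable set. They determine the $t$-moments of the usual 0-1 formulation, whose slack variables are affine functions of the vertex variables.

**Theorem 3.5** *Fix $t\ge2$ and $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given $H$ and its $t$-moments, always finds a stable set of size at least $\alpha(H)/n^{1-\varepsilon}$.*

Let $k\ge3$ be a constant, chosen below in terms of $\varepsilon$ alone. Build the system of Sect. 2 with $tk$ in place of $t$, and take $N$ copies as in Sect. 3.1. A random *test* consists of

- a set $U$ and windows $W_1,\dots,W_k$, drawn independently given $U$;
- a uniformly random function $F$ from the labelings of $U$ to $[2^k]$;
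- independent uniformly random functions $g_j:\Sigma_{W_j}\to\{\pm1\}$ for $j\in[k]$.

The *scope* of the test is the set of cells in its windows. A labeling $\omega$ of the links of the scope is *valid* if it satisfies these cells. Its *outcome* is

$$\big(F(\omega|_U),\ g_1(\omega|_{W_1}),\dots,g_k(\omega|_{W_k})\big).$$

The outcomes partition the valid labelings into at most $4^k$ nonempty classes, which we call the *events* of the test. Two sets of labelings are *compatible* if some member of the first agrees with some member of the second on their common links.

**Lemma 3.6** *There are constants $u$ and $N$ such that the following holds in the far case. For every family $\mathcal E$ of pairwise compatible events, a random test has an event in $\mathcal E$ with probability at most $2\cdot2^{-k(k-1)}$.*

*Proof* Say that $\mathcal E$ *forces* the value $b$ at $(W,g)$ if some event in $\mathcal E$ has a scope containing $W$ and satisfies $g(\omega|_W)=b$ for all its members $\omega$. By compatibility, at most one value is forced. If $b$ is forced at $(W,g)$, then $-b$ is forced at $(W,-g)$. The forced values thus extend to odd functions

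$$f_W:\{\pm1\}^{\Sigma_W}\to\{\pm1\}.$$

Their squared Fourier coefficients $\hat f_W(\beta)^2$ form a probability distribution on the nonempty subsets $\beta\subseteq\Sigma_W$.

Suppose the event of a test with outcome $(a,b_1,\dots,b_k)$ belongs to $\mathcal E$. Put

$$A_j(a):=\{\sigma\in\Sigma_{W_j}:F(\sigma|_U)=a\}.$$

The value $b_j$ is forced at $(W_j,g)$ for every $g$ that agrees with $g_j$ on $A_j(a)$. So the average of $f_{W_j}$ over these $g$ is $\pm1$.

For fixed $a$, the square of this average has expectation $\sum_{\beta\subseteq A_j(a)}\hat f_{W_j}(\beta)^2$ over $g_j$. Since the $g_j$ are independent, the probability in the lemma is at most

$$\mathbb E\sum_{a\in[2^k]}\ \prod_{j=1}^k\ \sum_{\beta\subseteq A_j(a)}\hat f_{W_j}(\beta)^2.\tag{4}$$

Draw each $\beta_j$ independently from the Fourier distribution of $f_{W_j}$. Then (4) is the probability that $F$ is constant on

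$$Z:=\beta_1|_U\cup\dots\cup\beta_k|_U,$$

where $\beta|_U$ is the set of restrictions of the members of $\beta$. The function $F$ is independent of $Z$ given $U$. If $|Z|\ge k$, it is constant on $Z$ with probability at most $2^{-k(k-1)}$.

There are two ways to have $|Z|<k$. First, some $\beta_j$ may have at least $k$ members but fewer than $k$ restrictions. Applying Lemma 3.1(i) to $k$ fixed members, and summing over $j$, bounds the probability of this by $k^3u/N$.

Otherwise, all $\beta_j$ have fewer than $k$ members, and two of the nonempty sets $\beta_j|_U$ intersect. For such a pair, uniformly chosen members agree on $U$ with probability at least $k^{-2}$. Lemma 3.1(ii), summed over pairs, bounds the probability of this case by $k^4\theta^u$.

Choosing $u$ and then $N$ large makes the sum of these two bounds at most $2^{-k(k-1)}$. □

Every link lies in at most six cells. Hence all test probabilities are integer multiples of $1/M$, where $M$ is a constant multiple of the number of windows. We may therefore regard a random test as a uniform choice from a list of length $M$. We may also assume that $M$ is large.

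We combine tests using the strong disperser of Zuckerman [26, Theorem 1.9], in the following form. For each $\delta\in(0,1)$, there is a constant $c$ such that, for every fixed $\rho\in(0,1/2)$ and all large $\lambda$, there is an efficiently computable map

$$\Phi:[2^\lambda]\times[D]\to[M'],\qquad D\le\frac{c\lambda}{\log_2(1/\rho)},\qquad M'\ge2^{\lambda/c},$$

with this property: each $J\subseteq[2^\lambda]$ with $|J|\ge2^{\delta\lambda}$ satisfies $|\Phi(J,i)|\ge\rho M'$ for some $i\in[D]$.

Set $\delta:=\varepsilon/4$ and $\rho:=8\cdot2^{-k(k-1)}$. Choose $k$ so that $2kc/(k(k-1)-3)\le\delta$, which gives $4^{kD}\le2^{\delta\lambda}$. Take $\lambda$ to be a sufficiently large constant multiple of $\lceil\log_2M\rceil$. Then $M'\ge M$, and we read each value of $\Phi$, modulo $M$, as a test.

Give each *position* $i\in[D]$ its own $N$ copies of the system. The vertices of $H$ come in two kinds of groups.

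- For each $\xi\in[2^\lambda]$, a *main group* has one vertex for every way of choosing an event of the test $\Phi(\xi,i)$ in each position $i$.
- For each position and each test in the list, an *auxiliary group* has one vertex for every valid labeling of the scope. The vertex carries this labeling, as a singleton set, in that position only.

Join two vertices if they carry incompatible sets in some position. Every group is then a clique. There are $O(DM)$ auxiliary vertices, which is at most $2^{\delta\lambda}$ by the choice of $\lambda$. Thus $H$ can be built in polynomial time, and

$$n\le2^{(1+\delta)\lambda+1}.\tag{5}$$

**Lemma 3.7** *In the colorable case, $\alpha(H)\ge2^\lambda$, and the maximum stable sets correspond bijectively to the solutions of the $DN$ copies. In the far case, $\alpha(H)\le2^{\delta\lambda+1}$.*

*Proof* A solution selects, from each group, the unique vertex whose sets contain its restrictions. The selected vertices form a stable set. Since the groups are cliques, the maximum stable sets in the colorable case are exactly the stable sets that meet every group.

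The auxiliary vertices of such a set give valid labelings of all scopes, and these agree on common links. Every cell lies in some scope, so together they define a solution. Each event carried by a selected main vertex is compatible with the selected labeling of its own scope, and hence contains it. The stable set is therefore the one selected by this solution, and it determines the solution uniquely.

In the far case, take any stable set, and let $J$ index the main groups it meets. In each position, the events of its main vertices are pairwise compatible. Reduction modulo $M$ at most doubles the probability of a test, so Lemma 3.6 gives

$$|\Phi(J,i)|\le4\cdot2^{-k(k-1)}M'<\rho M'\qquad(i\in[D]).$$

Hence $|J|<2^{\delta\lambda}$. Adding the auxiliary vertices gives the bound. □

By the bijection, the probability that $t$ given vertices lie in a uniformly random maximum stable set factors over the positions. Each factor involves $N$ copies and at most $tk$ cells in each. Proposition 2.1(iii) therefore gives all $t$-moments in polynomial time.

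By (5), the proposed algorithm would find, in the colorable case, a stable set of size at least

$$2^\lambda/n^{1-\varepsilon}\ge2^{3\delta\lambda-1}>2^{\delta\lambda+1}.$$

No such set exists in the far case. This proves Theorem 3.5.

The theorem also applies to the two representations that preceded Burer's. Let $\bar X$ be the average of $xx^T$ over the incidence vectors of the maximum stable sets. Then $\bar X/\alpha(H)$ is optimal for the program of de Klerk and Pasechnik [6].

Next, let $A$ be the adjacency matrix of $H$, and minimize $x^T(I+2A)x$ over the standard simplex. By the Motzkin–Straus theorem [22], the minimum is $1/\alpha(H)$, and the minimizers are the normalized incidence vectors of the maximum stable sets. Their lifted barycenter in the program of Bomze et al. [3] is $\bar X/\alpha(H)^2$. The Motzkin–Straus argument turns any point of value $\nu$ into a stable set of size at least $1/\nu$ in polynomial time. Finding a point within a factor $n^{1-\varepsilon}$ of the minimum thus remains NP-hard when this barycenter is supplied.

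## 4 Earlier results and a comparison

### 4.1 Extracting solutions from moments

Solutions can be extracted from moment matrices under additional hypotheses, such as flatness [17] or Schur independence of the binary components [21]. Barak, Kelner and Steurer [1] design rounding methods by first finding a *combining algorithm*, which works on the moments of a true distribution on solutions. Theorems 3.2 and 3.5 determine the limits of polynomial-time combining algorithms of fixed degree for our two problem classes.

On the negative side, Dickinson and Gijben [7] proved that membership in $\mathcal C_q^*$ is NP-hard. Bhardwaj [2] showed that recognizing exactness of the maximum cut relaxation remains hard when an optimal semidefinite primal-dual pair is supplied. Neither result concerns approximation from the true moments of the optimal solutions.

### 4.2 Hiding solutions from local observers

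The closest predecessor of Theorem 2.3 is due to Gottlob [13]. He proved that solving a binary constraint network is NP-hard even when every permitted pair of values extends to a solution. In our terms, this reveals which second moments are nonzero.

Local views that can be generated without knowing a solution are the subject of zero-knowledge proof systems; see Dwork et al. [8] and Gur, O'Connor and Spooner [14]. Feige and Kilian [11] used related ideas to control the probabilities of single vertices in their hardness proof for the chromatic number. Our use of gauge transformations is a two-dimensional form of Kilian's randomization of group products [20], and Lemma 2.2 is standard in lattice gauge theory.

### 4.3 Comparison

The general idea of hiding a solution behind known local distributions belongs to the works just cited. The two thresholds are also known when no moments are supplied.

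- The bound $2/\pi$ is due to Briët, Regev and Saket [4], and Lemma 3.4 follows their argument. The repetition in Sect. 3.1 is Khot's smoothing device [19].
- The bound $n^{1-\varepsilon}$ is due to Håstad [15] and Zuckerman [26]. Our graph is of the type introduced in [9], and Lemma 3.6 is modeled on the tests with perfect completeness of Håstad and Khot [16].

As far as we know, it is new that both thresholds survive the disclosure of an exact optimal solution of (C). Moreover, we do not select a convenient distribution on the optimal solutions. Because all solutions agree locally up to gauge, we obtain the moments of the uniform distribution on all of them. In Theorems 2.3 and 3.2, we also obtain the only symmetric optimal matrix.

## 5 Computational considerations

When $Y^*$ is forced by symmetry, many natural methods for (C) must return it. It is the optimal solution of least Frobenius norm, and it is the center of gravity of the optimal face. It is also the limit of the central path of any strictly convex barrier that respects the symmetries. Indeed, every accumulation point of such a path is both optimal and symmetric. On our instances, these methods end at a matrix that could have been written down in polynomial time.

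Our theorems concern what can be done after (C) has been solved, and they leave room for breaking ties beforehand. For example, take a pure 0-1 program with an integer-valued objective. Adding $\sum_j2^{-j}x_j$ singles out one of its optimal solutions, and the perturbed (C) then has a unique optimal matrix, of rank one. More generally, low rank is enough for recovery.

**Proposition 5.1** *Suppose all variables of a rational instance of (P) are binary. From a rational optimal matrix of (C) of rank $r$, one can find an optimal solution of (P) in time $2^r$ times a polynomial in the input length. Under the exponential time hypothesis, $2^r$ cannot be replaced by $2^{o(r)}$.*

*Proof* By (1), the column space of the matrix contains $(1;x)$ for some optimal $x$. Choose $r$ coordinates that determine the vectors of this space. Try all $2^r$ binary assignments to them, and keep the best feasible point.

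For $t=2$, the instances of Theorem 2.3 have $O(|E|)$ variables, so $r=O(|E|)$. A faster algorithm would decide 3-colorability in time $2^{o(|E|)}$, which the hypothesis excludes [18]. □

## 6 Conclusion

Unless P = NP, an exact optimal solution of Burer's program need not yield a feasible point in polynomial time. For convex maximization over the box and for stable sets, it leaves the approximation thresholds unchanged. Several questions remain.

- Does the barycenter of the maximum cuts allow one to beat the Goemans–Williamson ratio? Our method needs an exact description of the optimal solutions, which the usual reduction from unique games does not provide.
- Does Theorem 3.5 hold when $Y^*$ is required to be forced by symmetry? The disperser need not respect the gauge transformations.
- For which natural classes of (P) does the barycenter strictly improve what can be achieved in polynomial time?
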